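# A Short Proof of the Convergence Rate of Minimal Graphs over Hölder Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

This note concerns the power-weighted length of a minimal graph on $n$ independent points drawn from a density $f$ on $[0,1]^d$, $d\ge2$. Let the length be a continuous quasi-additive functional of order $0<\gamma\le d-1$, put $\alpha=(d-\gamma)/d$, and let $f$ be Hölder continuous of order $0<\beta\le1$. We give a short, self-contained proof that the length divided by $n^\alpha$ approaches a constant multiple of $\int f^\alpha$ at the rate $O(n^{-\alpha\beta/[d(\alpha\beta+1)]})$, both in every $\mathcal L_\kappa$-norm, $1\le\kappa<\infty$, and almost surely. Hero, Costa and Ma proved this for $\gamma\ge1$ under an add-one bound and an integrability condition, neither of which is needed here. The proof traps the length between two sums over the cells of a partition. For a Poisson sample these sums have independent terms, and an elementary exponential bound controls them well enough to allow conditioning on the sample size. Under the same assumptions, the fixed partition approximation obeys the same rate bound at a suitable resolution.

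**Keywords:** continuous quasi-additive functionals, minimal graphs, Rényi entropy, Poisson processes, partitioning heuristic, convergence rates.

## 1 Introduction

Since the theorem of Beardwood, Halton and Hammersley [1], many graphs on a random sample in $[0,1]^d$, among them minimal spanning trees, tours and matchings, have been shown to obey a common limit law [2, 3, 4, 5]. If edge lengths are raised to the power $\gamma$ and $\alpha=(d-\gamma)/d$, the total weight divided by $n^\alpha$ tends to a constant multiple of

$$I_\alpha(f)=\int f^\alpha(x)\,dx ,$$

where $f$ is the density of the sample. The weight therefore provides an estimate of the Rényi entropy $(1-\alpha)^{-1}\log I_\alpha(f)$.

The main theorem of Hero, Costa and Ma [6, Corollary 1 and Proposition 4] bounds the error in this limit, in $\mathcal L_\kappa$-norm and almost surely (a.s.), by $O(n^{-r})$, where

$$r=\frac{\alpha\beta}{d(\alpha\beta+1)} . \tag{1}$$

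It applies when $1\le\gamma\le d-1$, the weight is continuous quasi-additive and satisfies an add-one bound, $f$ is Hölder continuous of order $0<\beta\le1$, and $f^{1/2-\gamma/d}$ is integrable over the support of $f$. The proof has four stages:

1. the Redmond–Yukich rate theorem for uniform samples of fixed size [5, Theorem 5.2];
2. binomial moment estimates, which extend that rate to block densities;
3. a coupling of the sample with a sample from a block density;
4. Rhee's concentration inequality [7], which passes from the mean to the random weight.

Koo and Lee [8] extended the bound on the mean to further values of $\gamma$. They replaced the add-one bound by conditions that include an estimate for the effect of changing the sample size, and for non-uniform densities they follow the argument of [6]. Pál, Póczos and Szepesvári [9] built on [8] to obtain high-probability bounds for nearest neighbor graphs and Lipschitz densities.

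In this note we prove the theorem without the fixed-size rate theorem, the binomial estimates, the coupling of samples, or Rhee's inequality. Our starting point is that the partition used to estimate the mean also controls the fluctuations. The weight lies between two sums over $m^d$ cells, and for a Poisson sample each sum has independent terms. The normalized sums fluctuate by at most about $m^{-d/2}$, well below the error $m^{-\alpha\beta}$ allowed for the variation of $f$ within a cell. A deviation of the latter size is so unlikely that we may condition on having exactly $n$ points. Samples of different sizes are then never compared, so the add-one bound has no role. The result, Proposition 2, holds for $0<\gamma\le d-1$ and needs no integrability condition.

The tools are classical. Poisson samples and cell decompositions go back to [1, 2], and the two-sided bound by a dual functional is due to Redmond and Yukich [3, 4]. Our Lemma 1 is a known estimate (compare [8, Lemma 1]), which we reprove in a few lines. Approximation by independent cell sums also underlies the large deviation principles of Seppäläinen and Yukich [10] and the central limit theorems of Su [11]. Conditioning a Poisson model on its size at a cost of $e\sqrt n$ is a standard device [12, Section 5.4]. What we add is that these tools, applied to the two bounding sums, already give the whole theorem.

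Section 2 lists the assumptions. Section 3 contains the proof. Section 4 applies it to fixed partition approximations, for which it improves the exponent obtained in [6].

## 2 Minimal Euclidean Graphs

Throughout, $d\ge2$ and $0<\gamma\le d-1$, so that $1/d\le\alpha<1$. We write $L(F)$ for the weight assigned to a finite set $F\subset[0,1]^d$. For a minimal graph this is $\min_{E}\sum_{e\in E}|e|^\gamma$, the minimum being over the admissible graphs on $F$. Only the conditions below will be used. All functionals are assumed measurable, and we adopt the convention $0^0=0$.

### 2.1 Continuous Quasi-additive Functionals

For an integer $m\ge1$, divide the unit cube into $m^d$ cells $Q_i=q_i+m^{-1}[0,1]^d$. Our random points a.s. avoid the cell boundaries. Let $F_i=m(F\cap Q_i-q_i)$ be the part of $F$ in $Q_i$, rescaled to the unit cube. The *cell sum* of a functional $M$ is

$$M^m(F)=m^{-\gamma}\sum_{i=1}^{m^d}M(F_i).$$

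Let $\mathcal U_k$ denote $k$ independent uniform points in the cube. As in [6, Section 2.1], $L$ is *continuous quasi-additive of order $\gamma$* if there are a dual functional $L^*$ and constants $C_1,\dots,C_4\ge0$ such that the following hold for all finite $F,G\subset[0,1]^d$ and all $m,k\ge1$.

- *Null condition and continuity:* for $M\in\{L,L^*\}$, $M(\emptyset)=0$ and $|M(F\cup G)-M(F)|\le C_3\,\mathrm{card}(G)^\alpha$.
- *Subadditivity:* $L(F)\le L^m(F)+C_1m^{d-\gamma}$.
- *Superadditivity of the dual:* $L^*(F)\ge (L^*)^m(F)-C_2m^{d-\gamma}$.
- *Domination and closeness in mean:* $L^*(F)\le L(F)+1$ and $|EL(\mathcal U_k)-EL^*(\mathcal U_k)|\le C_4k^{\alpha-1/d}$.

With $A=\max\{C_1,C_2+1,C_3,C_4\}$, these conditions give, for $M\in\{L,L^*\}$,

$$|M(F\cup G)-M(F)|\le A\,\mathrm{card}(G)^\alpha,\qquad |M(F)|\le A\,\mathrm{card}(F)^\alpha, \tag{2}$$

$$(L^*)^m(F)-Am^{d-\gamma}\le L(F)\le L^m(F)+Am^{d-\gamma}, \tag{3}$$

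$$|EL(\mathcal U_k)-EL^*(\mathcal U_k)|\le Ak^{\alpha-1/d}\qquad(k\ge0). \tag{4}$$

### 2.2 Densities and Samples

For $0<\beta\le1$, let $\Sigma_d(\beta,H)$ be the class of probability densities on $[0,1]^d$ with $|f(x)-f(y)|\le H|x-y|^\beta$ for all $x,y$ in the cube. Since $\inf f\le1$, every such density is bounded by

$$D=1+Hd^{\beta/2}.$$

We write $\mathcal X_n$ for $n$ independent points with density $f$, and $\mathcal P_s$ for a Poisson process on the cube with constant intensity $s\ge0$.

We use three basic properties of a Poisson process with intensity function $g$ [13, Chapter 2].

- Its size is Poisson with mean $\int g$. Given the size, its points are independent with density $g/\int g$.
- Its restrictions to disjoint sets are independent Poisson processes.
- Its union with an independent Poisson process of intensity $g'$ is Poisson with intensity $g+g'$.

## 3 Convergence Rate Upper Bounds

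We first estimate the mean for a homogeneous Poisson process. We then bound the deviations of the cell sums, and finally apply (3).

### 3.1 Mean Convergence Rate for Constant Intensity

**Lemma 1** *Let $L$ be continuous quasi-additive of order $0<\gamma\le d-1$. There is a constant $b$, with $|b|\le A$, such that for $M\in\{L,L^*\}$ and all $s\ge0$,*

$$|EM(\mathcal P_s)-bs^\alpha|\le A+2As^{\alpha-1/d}.$$

*Proof:* The case $s=0$ is trivial. For $s>0$ put $a(s)=EL(\mathcal P_s)$ and $a^*(s)=EL^*(\mathcal P_s)$. Since $0\le\alpha-1/d<1$, conditioning on the size and using (4) and Jensen's inequality gives

$$|a(s)-a^*(s)|\le As^{\alpha-1/d}. \tag{5}$$

Each rescaled part of $\mathcal P_{m^ds}$ is distributed as $\mathcal P_s$. Taking expectations in (3) therefore yields

$$a^*(s)-A\le m^{-(d-\gamma)}a(m^ds)\le a(s)+A .$$

Set $h(s)=a(s)/s^\alpha$ and $\varepsilon(s)=As^{-\alpha}+As^{-1/d}$. The last two displays show that

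$$|h(m^ds)-h(s)|\le\varepsilon(s)\qquad\text{for every integer } m\ge1 .$$

If $u/s$ is the $d$-th power of a positive rational, then $j^ds=k^du$ for some integers $j,k\ge1$. Comparing $h(s)$ and $h(u)$ with the value of $h$ at this common multiple gives

$$|h(s)-h(u)|\le\varepsilon(s)+\varepsilon(u).$$

Such $u$ are dense in $(0,\infty)$. Moreover $h$ is continuous, because $a(s)=e^{-s}\sum_k EL(\mathcal U_k)s^k/k!$ and the series converges for all $s$ by (2). So the inequality holds for all $s,u>0$.

By Cauchy's criterion $h(u)$ has a limit $b$ as $u\to\infty$, and $|h(s)-b|\le\varepsilon(s)$. Multiplying by $s^\alpha$ proves the bound for $L$, and (5) then proves it for $L^*$. Finally, $|h|\le A$ by (2) and Jensen's inequality. □

### 3.2 Concentration Bounds for Cell Sums

The following is a simple form of Bernstein's inequality.

**Lemma 2** *Let $W_1,\dots,W_N$ be independent with $Ee^{|W_i|}\le K$. For $0<\lambda\le1$,*

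$$P\left(\Big|\frac1N\sum_{i=1}^N(W_i-EW_i)\Big|>(K+1)\lambda\right)\le2e^{-\lambda^2N}.$$

*Proof:* The exponential series gives $e^{\lambda w}\le1+\lambda w+\lambda^2e^{|w|}$ for real $w$. Hence $Ee^{\lambda W_i}\le\exp(\lambda EW_i+K\lambda^2)$. By independence and Markov's inequality, the upper tail is at most $\exp(K\lambda^2N-(K+1)\lambda^2N)$. Replacing $W_i$ by $-W_i$ bounds the lower tail. □

From now on $K=\exp\{A+D(e^A-1)\}$. For integers $m\ge1$ and $n\ge m^d$, define

$$t=\frac{n}{m^d},\qquad \delta=Hd^{\beta/2}m^{-\beta},\qquad \Delta=2A\delta^\alpha+At^{-\alpha}+2At^{-1/d}\int f^{\alpha-1/d}(x)\,dx .$$

Thus $t\ge1$ is the average number of points per cell, and $\delta$ bounds the oscillation of $f$ on a cell.

**Proposition 1** *Let $d\ge2$, let $L$ be continuous quasi-additive of order $0<\gamma\le d-1$, and let $f\in\Sigma_d(\beta,H)$ with $0<\beta\le1$. For $M\in\{L,L^*\}$, $n\ge m^d$ and $0<\lambda\le1$,*

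$$P\left(\Big|\frac{M^m(\mathcal X_n)}{n^\alpha}-bI_\alpha(f)\Big|>\Delta+(K+1)\lambda\right)\le6\sqrt n\,e^{-\lambda^2m^d}. \tag{6}$$

*Proof:* Let $\Pi$ be a Poisson process with intensity $nf$. Its rescaled parts $\Pi_i$ are independent Poisson processes on the unit cube, with intensities $y\mapsto tf(q_i+y/m)$. Thus

$$\frac{M^m(\Pi)}{n^\alpha}=\frac1{m^d}\sum_{i=1}^{m^d}W_i,\qquad\text{where the } W_i=t^{-\alpha}M(\Pi_i)\text{ are independent.}$$

*Means.* Let $c_i=\inf_{Q_i}f$, so that $c_i\le f\le c_i+\delta$ on $Q_i$. Then $\Pi_i$ is distributed as the union of $\mathcal P_{tc_i}$ and an independent Poisson process of expected size at most $t\delta$. By (2) and Jensen's inequality, the extra points change the mean of $M$ by at most $A(t\delta)^\alpha$. Lemma 1 with $s=tc_i$ now gives

$$|EW_i-bc_i^\alpha|\le A\delta^\alpha+At^{-\alpha}+2At^{-1/d}c_i^{\alpha-1/d}.$$

On $Q_i$ we have $0\le f^\alpha-c_i^\alpha\le\delta^\alpha$ and $c_i^{\alpha-1/d}\le f^{\alpha-1/d}$. Averaging over the cells and using $|b|\le A$, we obtain

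$$\Big|m^{-d}\sum_iEW_i-bI_\alpha(f)\Big|\le\Delta .$$

*Deviations.* The size $N_i$ of $\Pi_i$ is Poisson with mean at most $tD$. By (2), $|W_i|\le A(N_i/t)^\alpha\le A+AN_i/t$. Therefore

$$Ee^{|W_i|}\le\exp\{A+tD(e^{A/t}-1)\}\le K,$$

where the last step uses $t\ge1$ and the convexity of the exponential. By Lemma 2, the event in (6), with $\Pi$ in place of $\mathcal X_n$, has probability at most $2e^{-\lambda^2m^d}$.

*Conditioning.* Given $\mathrm{card}(\Pi)=n$, the set $\Pi$ is distributed as $\mathcal X_n$. Stirling's bound $n!\le e\sqrt n\,(n/e)^n$ gives

$$P(\mathrm{card}(\Pi)=n)=e^{-n}n^n/n!\ge1/(e\sqrt n).$$

So conditioning multiplies the probability of any event by at most $e\sqrt n$. As $2e<6$, this proves (6). □

### 3.3 Almost Sure and $\mathcal L_\kappa$-norm Convergence Rates

We can now prove the main result. Let $r$ be as in (1), and put

$$\eta=\frac{d-2\alpha\beta}{d(\alpha\beta+1)} ,$$

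which is positive because $d\ge2$ and $\alpha\beta<1$.

**Proposition 2** *Let $d\ge2$ and $0<\gamma\le d-1$, and let $L$ be continuous quasi-additive of order $\gamma$. Let $X_1,X_2,\dots$ be independent with density $f\in\Sigma_d(\beta,H)$, $0<\beta\le1$, and put*

$$Z_n=\frac{L(X_1,\dots,X_n)}{n^{(d-\gamma)/d}}-b\int f^{(d-\gamma)/d}(x)\,dx ,$$

*with $b$ from Lemma 1. There are constants $C$ and $B_\kappa$, depending only on $d,\gamma,\beta,H,A$ (and on $\kappa$ for $B_\kappa$), such that:*

*(a) $P(|Z_n|>Cn^{-r})\le12\sqrt n\,\exp(-2^{-d}n^\eta)$ for all $n\ge1$;*

*(b) $[E|Z_n|^\kappa]^{1/\kappa}\le B_\kappa n^{-r}$ for all $n\ge1$ and $1\le\kappa<\infty$;*

*(c) almost surely, $|Z_n|\le Cn^{-r}$ for all sufficiently large $n$.*

*Proof:* Choose

$$m=\big\lfloor n^{1/[d(\alpha\beta+1)]}\big\rfloor,\qquad\lambda=m^{-\alpha\beta}. \tag{7}$$

Then $t\ge m^{d\alpha\beta}$, so $t^{-\alpha}\le t^{-1/d}\le\lambda$. Also $\delta^\alpha=(Hd^{\beta/2})^\alpha\lambda$, and $\int f^{\alpha-1/d}\le1$ by Jensen's inequality. Since $m\ge\frac12n^{1/[d(\alpha\beta+1)]}$,

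$$\lambda\le2n^{-r},\qquad\lambda^2m^d=m^{d-2\alpha\beta}\ge2^{-d}n^\eta .$$

Dividing (3) by $n^\alpha$ gives

$$\frac{(L^*)^m(\mathcal X_n)}{n^\alpha}-At^{-\alpha}\le\frac{L(\mathcal X_n)}{n^\alpha}\le\frac{L^m(\mathcal X_n)}{n^\alpha}+At^{-\alpha}.$$

Apply Proposition 1 to both cell sums. Outside an event of probability at most $12\sqrt n\exp(-2^{-d}n^\eta)$,

$$|Z_n|\le\Delta+(K+1)\lambda+At^{-\alpha}\le\big\{2A(Hd^{\beta/2})^\alpha+4A+K+1\big\}\lambda .$$

This proves (a), with $C$ equal to twice the constant in braces.

By (2) and $I_\alpha(f)\le1$, we always have $|Z_n|\le2A$. Hence

$$E|Z_n|^\kappa\le(Cn^{-r})^\kappa+12(2A)^\kappa\sqrt n\,\exp(-2^{-d}n^\eta),$$

which proves (b). The probabilities in (a) are summable, so (c) follows from the Borel–Cantelli lemma. □

Taking $f\equiv1$ in (b) shows that $b=\lim_n EL(\mathcal U_n)/n^\alpha$. Thus $b$ is the constant called $\beta_{L_\gamma,d}$ in [6].

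### 3.4 Discussion

We add four comments.

1. Part (b) contains Corollary 1 of [6], and part (c) contains its Proposition 4. The bounds are uniform over $\Sigma_d(\beta,H)$. Proposition 5 of [6] states the $\mathcal L_\kappa$ bound with a free resolution $m$. Its right side includes terms of orders $(nm^{-d})^{-1/d}$ and $m^{-\alpha\beta}$, the larger of which is always at least $n^{-r}$. So (b) gives that form too, apart from the values of the constants.

2. It is observed in [6] that the rate constant grows with the Hölder constant and with a Rényi entropy of $f$. The same is visible here. Take $\lambda=m^{-(1+\alpha\beta)/2}$ in (7). Then $\lambda=o(n^{-r})$, while $\lambda^2m^d=m^{d-1-\alpha\beta}$ still grows as a power of $n$. For $\gamma<d-1$ we also have $t^{-\alpha}=o(n^{-r})$, and the same proof gives
$$\limsup_{n\to\infty}\,n^r[E|Z_n|^\kappa]^{1/\kappa}\le2A\left\{(Hd^{\beta/2})^\alpha+\int f^{\alpha-1/d}(x)\,dx\right\}.$$

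3. Rhee's inequality bounds the fluctuation of $L(\mathcal X_n)/n^\alpha$ about its own mean by order $n^{-\alpha/2}$. We do not recover that finer estimate. The theorem does not need it, since $r<\alpha/2$.

4. As in [6], quasi-additivity is a hypothesis on the functional, and we do not verify it for particular graphs; see [5, 8]. Koo and Lee [8] caution that at the endpoint $\gamma=d-1\ne1$ the usual examples call for a weaker form of closeness in mean.

## 4 Convergence Rates for Fixed Partition Approximations

Partitioning heuristics, going back to Karp [14], solve the optimization problem separately in each cell. If $L$ is translation invariant and homogeneous of degree $\gamma$, then

$$L^m(F)=\sum_iL(F\cap Q_i).$$

The fixed partition approximation of [6, Section 4] is this cell sum plus a deterministic correction of order $m^{d-\gamma}$. Proposition 1 applies to it directly.

**Corollary 1** *Make the assumptions of Proposition 2, take $m=m(n)$ as in (7), and let $\rho(m)$ be deterministic with $|\rho(m)|\le Rm^{d-\gamma}$. Then (a), (b) and (c) hold with $L(\mathcal X_n)$ replaced by $L^m(\mathcal X_n)+\rho(m)$, with constants that also depend on $R$.*

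*Proof:* After division by $n^\alpha$, the correction is at most $Rt^{-\alpha}\le R\lambda$ in absolute value. So (a) follows from Proposition 1 with $M=L$ and the estimates after (7), and (a) implies (c). Let $n_i$ be the number of sample points in $Q_i$. These numbers have average $t$, so (2) and concavity give

$$|L^m(\mathcal X_n)|/n^\alpha\le Am^{-d}\sum_i(n_i/t)^\alpha\le A .$$

The error is therefore bounded by $2A+R$, and (b) follows as before. □

For $1\le\gamma<d-1$, Corollary 2 of [6] gives an $\mathcal L_1$ rate with exponent

$$r_2=\frac{\alpha\beta}{d\left(\frac{d-1}{\gamma}\alpha\beta+1\right)}<r .$$

It uses a different resolution sequence and assumes in addition the add-one bound and a pointwise bound on $L-L^*$. Corollary 1 shows that at resolution (7) the approximation satisfies the same rate bound as the exact functional.

## 5 Conclusion

For continuous quasi-additive functionals of order $0<\gamma\le d-1$ and Hölder densities of order $0<\beta\le1$, the $\mathcal L_\kappa$-norm and a.s. rate bounds of [6] follow from one tail estimate for a sum of independent variables. That estimate also covers the fixed partition approximation. We have not treated the minimax lower bounds or the Sobolev variant in [6], and we make no claim that the exponent $r$ is optimal.
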